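\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\Fnorm}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\Ghat}{\widehat{G}}

\title{\bf Learning Markov Parameters from Multiple Trajectories:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite sample guarantee of Rui and Dahleh for least squares estimation of Markov parameters from multiple trajectories. The proof applies one elementary lemma on quadratic forms twice, first to the input covariance and then to the correlation between the residual and the input at a single lag. It needs no partition of the data, no martingale, and no outside concentration theorem. The resulting bound is stronger than the original: it has no explicit dependence on the state dimension, and the sample complexity is quadratic rather than cubic in the number of Markov parameters. We keep a minimum sample size condition that the original proof uses but its statement omits, and we show that the statement is false without a condition of this kind.
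\end{abstract}

\section{Introduction}
A standard first step in identifying a partially observed linear system is to regress each output on the most recent inputs. The samples in this regression are dependent. Neighboring regressors share most of their entries, and the residual carries old inputs and noise through the hidden state. Rui and Dahleh \cite[Theorem 4.1]{RD} showed that the error nevertheless decays at the square root rate in the total number of samples pooled over independent trajectories. This theorem underlies their method for learning clusters of systems. In this paper, we derive it from the moment generating function of a squared Gaussian and a union bound.

\subsection{Model}
We observe the inputs and outputs of $N$ trajectories of the system
\begin{equation}\label{eq:model}
x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w^{(1)}_{i,t},\qquad
y_{i,t}=Cx_{i,t}+Du_{i,t}+w^{(2)}_{i,t}
\end{equation}
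up to time $T$. The state $x_{i,t}$ lies in $\R^n$, the input $u_{i,t}$ in $\R^m$, and the output $y_{i,t}$ in $\R^p$.

\paragraph{Problem Statement}
For a horizon $1\le L\le T$, the task is to bound the operator norm error of the least squares estimate of the Markov parameters
\[
G=\begin{bmatrix}D&CB&CAB&\cdots&CA^{L-1}B\end{bmatrix}.
\]

\subsection{Overview of Contributions}
The proof in \cite{RD} partitions the input matrix into $L+1$ Page matrices and then makes three different arguments. The input covariance is handled by singular value bounds for Gaussian matrices. The noise term is handled by Bernstein's inequality and a covering. The truncation term is handled by the Hanson--Wright inequality for each state, a union bound over time, a martingale inequality from \cite{OO}, and a second covering.

We replace all of this by Lemma~\ref{lem:main}. The main simplification is to keep noise and truncation together as one residual, and to correlate it with the input \emph{one lag at a time}. In any fixed pair of directions, this correlation is a quadratic form. No input is repeated within a lag, so the squared Frobenius norm of the form is at most the sum of the variance proxies of the individual residuals. The dependence among the residuals never has to be estimated.

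This gives the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} is an error bound with explicit constants and a self-contained proof.
\item Corollary~\ref{cor:RD} recovers \cite[Theorem 4.1]{RD} for every accuracy $\varepsilon>0$, under the minimum sample size condition used in its original proof.
\item Section~\ref{app:example} shows by example that this condition cannot simply be deleted.
\end{itemize}

\subsection{Related Work}
\paragraph{Estimation of Markov parameters}
The closest work is \cite{RD}, which adapts the single trajectory analysis of Oymak and Ozay \cite{OO}. That analysis uses a martingale bound and a theorem of Krahmer, Mendelson, and Rauhut \cite{KMR} on suprema of chaos processes. Simchowitz, Boczar, and Recht \cite{SBR} already treat noise and truncation as one residual, which they control by self-normalized martingales and chaining. For a single trajectory, finer analyses of the Toeplitz structure show that the input covariance is well conditioned after a number of samples nearly linear in $L$; see \cite[Lemma A.1]{Lee} and \cite[Theorem 2.1]{DM}. We do not match those refinements.

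\paragraph{Quadratic forms and coverings}
The technique in Lemma~\ref{lem:main} is classical. Its proof consists of the Gaussian case of the Hanson--Wright argument \cite{HW}, a comparison of subgaussian with Gaussian vectors, and a net; see \cite[Chapters 4 and 6]{V}. Jedra and Proutiere \cite{JP} use Hanson--Wright and a net for the covariance of a fully observed system, and the tutorial \cite{Z} presents their method. A similar covariance argument, which counts the occurrences of each input as we do, appears in \cite[Section 6.4.1]{Mix}. Both \cite{JP} and \cite{Z} turn to self-normalized martingales for the cross term. Basu and Michailidis \cite{BM} use Hanson--Wright for both covariances and cross terms of stationary Gaussian series, with bounds expressed through spectral densities. Our contribution is to show that this technique, applied lag by lag, proves the whole theorem of \cite{RD} from a variance computation at a single time.

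\section{Setup}
\subsection{Notation}
A prime denotes the transpose and a dagger the pseudoinverse. We write $\norm{\cdot}$ for the Euclidean and operator norms and $\Fnorm{\cdot}$ for the Frobenius norm. The symbol $\gtrsim$ hides a universal constant, and $c=2\cdot10^4$ throughout. As in \cite{RD}, let
\begin{gather*}
\Gamma_\infty=\sum_{k\ge0}A^k(\sigma_u^2BB'+\sigma_w^2I_n)(A^k)',\qquad
\Gamma^O_\infty=I_p+\sum_{k\ge0}CA^k(CA^k)',\\
\Phi=\norm{CA^L}^2\,\norm{\Gamma_\infty}+\sigma_w^2\norm{\Gamma^O_\infty},
\end{gather*}
where $\sigma_u$ and $\sigma_w$ are the input and noise levels defined next.

\subsection{Assumptions}
\paragraph{Dynamics}
The spectral radius of $A$ is less than one, and $x_{i,0}=0$ for all $i$.

\paragraph{Distributional assumptions}
All the vectors $u_{i,t}$, $w^{(1)}_{i,t}$, $w^{(2)}_{i,t}$ are independent. As in \cite[Section V]{RD}, each input has law $\mathcal N(0,\sigma_u^2I_m)$ with $\sigma_u>0$. Each noise vector $w$ has mean zero and is subgaussian with variance proxy $\sigma_w^2$, meaning that $\E e^{v'w}\le e^{\sigma_w^2\norm{v}^2/2}$ for all vectors $v$.

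\subsection{System Trajectories}
The regression has one sample for each pair $(i,t)$ with $1\le i\le N$ and $L\le t\le T$. The number of samples, written $NT_{\mathrm{eff}}$ in \cite{RD}, is
\[
S=N(T-L+1).
\]
Let $\bar u_{i,t}\in\R^{m(L+1)}$ stack $u_{i,t},u_{i,t-1},\dots,u_{i,t-L}$. Iterating \eqref{eq:model} gives $y_{i,t}=G\bar u_{i,t}+r_{i,t}$, with residual
\begin{equation}\label{eq:residual}
r_{i,t}=\sum_{k=L}^{t-1}CA^kB\,u_{i,t-1-k}+\sum_{k=0}^{t-1}CA^k\,w^{(1)}_{i,t-1-k}+w^{(2)}_{i,t}.
\end{equation}
Let $Y$, $U$, and $R$ be the matrices whose $S$ columns are the vectors $y_{i,t}$, $\bar u_{i,t}$, and $r_{i,t}$. Then $Y=GU+R$, and the least squares estimator is $\Ghat=YU^\dagger$.

\section{Results}
\subsection{Estimation with Multiple Trajectories}
\begin{theorem}\label{thm:main}
Let $1\le L\le T$ and $\delta\in(0,1)$, and put $q=p+m+\ln(L/\delta)$. If
\begin{equation}\label{eq:burn}
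S\ge cL\bigl(mL+\ln(1/\delta)\bigr),
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:bound}
\norm{\Ghat-G}\le\frac{50\,q}{\sigma_u}\sqrt{\frac{(L+1)\Phi}{S}}.
\end{equation}
\end{theorem}

Section~\ref{sec:proof} proves this bound. The theorem of Rui and Dahleh follows by substitution.

\begin{corollary}[{\cite[Theorem 4.1]{RD}, with its implicit hypothesis stated}]\label{cor:RD}
Let $\varepsilon>0$ and $\delta\in(0,1)$, and put $q_0=p+(m+n)L+\ln(NT/\delta)$. If \eqref{eq:burn} holds and
\begin{equation}\label{eq:RD}
S\ge\frac{cL\,q_0^2\,\Phi}{\varepsilon^2\sigma_u^2},
\end{equation}
then $\Prob[\norm{\Ghat-G}\le\varepsilon]\ge1-\delta$. When $\varepsilon^2\sigma_u^2\le q_0\Phi$, condition \eqref{eq:RD} alone suffices.
\end{corollary}

\begin{proof}
Since $q\le q_0$ and $L+1\le2L$, condition \eqref{eq:RD} makes the right side of \eqref{eq:bound} at most $50\sqrt{2/c}\,\varepsilon\le\varepsilon$. If $\varepsilon^2\sigma_u^2\le q_0\Phi$, then \eqref{eq:RD} gives $S\ge cLq_0$, which implies \eqref{eq:burn}.
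\end{proof}

\subsection{Interpretation of Results}
\paragraph{The minimum sample size}
The statement in \cite{RD} lists only \eqref{eq:RD}, with an unspecified universal constant. Its proof invokes \cite[Proposition 5.1]{RD}, which requires $S\gtrsim L(mL+\ln(L/\delta))$ and hence \eqref{eq:burn}, up to the constant. Thus Corollary~\ref{cor:RD} has the full strength of the result proved there. With \eqref{eq:RD} alone, the statement is false for every choice of $N$, $T$, and $L$ (Section~\ref{app:example}). The proof in \cite{RD} also uses a second condition, $S\gtrsim L(p+(m+n)L)\ln(L/\delta)$, in its Proposition 5.2. We do not need that one.

\paragraph{Dependence on the horizon}
By Theorem~\ref{thm:main}, accuracy $\varepsilon$ is reached once
\[
S\gtrsim mL^2+L\ln(1/\delta)+\frac{L\Phi}{\varepsilon^2\sigma_u^2}\bigl(p+m+\ln(L/\delta)\bigr)^2 .
\]
The coefficient of $\Phi/(\varepsilon^2\sigma_u^2)$ grows as $L\ln^2L$, compared with $L^3$ in \eqref{eq:RD}, and it contains neither $n$ nor $\ln(NT)$. This confirms the expectation in \cite[Section IV-C]{RD} that the cubic growth can be avoided.

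\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Replacing $(u,B,D)$ by $(u/\sigma_u,\sigma_uB,\sigma_uD)$ preserves the outputs and $\Phi$, and it multiplies both $G$ and $\Ghat$ by $\sigma_u$. We therefore take $\sigma_u=1$ from now on.

With probability at least $1-\delta$, the conclusions of Propositions~\ref{prop:UU} and~\ref{prop:RU} below both hold. Then $UU'$ is invertible, so $\Ghat-G=RU'(UU')^{-1}$ and
\[
\norm{\Ghat-G}\le25\,q\sqrt{(L+1)S\Phi}\cdot\frac2S,
\]
which is \eqref{eq:bound}.

\paragraph{Conditioning of the inputs}
The first estimate holds because each input occurs at most $L+1$ times in $U$.

\begin{proposition}\label{prop:UU}
Under \eqref{eq:burn}, $UU'\succeq(S/2)I$ with probability at least $1-\delta/4$.
\end{proposition}

\paragraph{Effect of the residual}
The second holds because each input occurs at most once at a given lag.

\begin{proposition}\label{prop:RU}
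With probability at least $1-\delta/2$, $\norm{RU'}\le25\,q\sqrt{(L+1)S\Phi}$.
\end{proposition}

\paragraph{The common lemma}
Stack all inputs into a standard Gaussian vector $g$. Stack all noise vectors, divided by $\sigma_w$, into a vector $h$, taking $h=0$ if $\sigma_w=0$. Then $h$ has mean zero and variance proxy $1$, and it is independent of $g$. Let $\xi$ stack $g$ and $h$. Both propositions follow from the next statement.

\begin{lemma}\label{lem:main}
Let $H$ be a random $d_1\times d_2$ matrix, let $\mu\ge0$ and $\delta\in(0,1)$, and put $s=d_1+d_2+\ln(1/\delta)$. Suppose that for all unit vectors $a,b$ there is a deterministic matrix $K$ with
\[
a'Hb=\xi'Kg,\qquad \sqrt s\,\Fnorm{K}\le\mu,\qquad s\,\norm{K}\le\mu .
\]
Then $\norm{H-\E H}\le25\mu$ with probability at least $1-\delta/4$.
\end{lemma}

The two propositions and the lemma are proved in Sections~\ref{app:UU}, \ref{app:RU}, and~\ref{app:lemma}.

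\section{Appendix}

\subsection{Bounding $UU'$}\label{app:UU}
\begin{proof}[Proof of Proposition~\ref{prop:UU}]
Each column of $U$ is standard Gaussian, so $\E UU'=SI$. For a unit vector $b$, write $U'b=P_bg$ with $P_b$ deterministic. Then
\[
\Fnorm{P_b}^2=\E\norm{U'b}^2=S,\qquad \norm{P_b}^2\le L+1,
\]
where the second bound holds because $\norm{U'b}^2\le\Fnorm{U}^2\le(L+1)\norm{g}^2$ for every value of $g$. Since $a'UU'b=g'P_a'P_bg$, we take $K$ to be $P_a'P_b$, padded with zero rows for $h$. It satisfies
\[
\Fnorm{K}\le\sqrt{(L+1)S},\qquad\norm{K}\le L+1.
\]
With $s=2m(L+1)+\ln(1/\delta)$, condition \eqref{eq:burn} gives $(L+1)s\le8L(mL+\ln(1/\delta))\le S/2500$. Lemma~\ref{lem:main} therefore applies to $H=UU'$ with $\mu=S/50$, and yields $\norm{UU'-SI}\le S/2$.
\end{proof}

\subsection{Bounding $RU'$}\label{app:RU}
\begin{proof}[Proof of Proposition~\ref{prop:RU}]
Fix a lag $0\le j\le L$, and let $V_j$ be the $m\times S$ block of $U$ with columns $u_{i,t-j}$. By \eqref{eq:residual}, $r_{i,t}$ involves only noise and inputs from before time $t-L$. It is thus independent of $u_{i,t-j}$, and $\E RV_j'=0$.

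For unit vectors $a,b$, write $R'a=Q\xi$ and $V_j'b=Pg$ with $Q,P$ deterministic. No input is repeated in $V_j$, so $\norm{V_j'b}\le\norm{g}$ for every $g$, and $\norm{P}\le1$. Reading off the coefficients in \eqref{eq:residual}, row $(i,t)$ of $Q$ has squared norm
\[
\sum_{k=L}^{t-1}\norm{a'CA^kB}^2+\sigma_w^2\Bigl(1+\sum_{k=0}^{t-1}\norm{a'CA^k}^2\Bigr)
\le a'CA^L\Gamma_\infty(CA^L)'a+\sigma_w^2\,a'\Gamma_\infty^Oa\le\Phi .
\]
Hence $a'RV_j'b=\xi'Kg$, where $K=Q'P$ satisfies
\[
\norm{K}\le\Fnorm{K}\le\Fnorm{Q}\norm{P}\le\sqrt{S\Phi}.
\]
Apply Lemma~\ref{lem:main} to $H=RV_j'$ with $\delta/L$ in place of $\delta$, so that $s=q\ge1$, and with $\mu=q\sqrt{S\Phi}$. Outside an event of probability at most $(L+1)\delta/(4L)\le\delta/2$, we get $\norm{RV_j'}\le25q\sqrt{S\Phi}$ for all $j$. The matrices $RV_j'$ are the column blocks of $RU'$, so $\norm{RU'}^2\le\sum_{j=0}^L\norm{RV_j'}^2$, and the claim follows.
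\end{proof}

\subsection{Bounding a Matrix of Quadratic Forms}\label{app:lemma}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
We may assume $\mu>0$, since otherwise $H=0$. Fix unit vectors $a,b$, and put $\zeta=a'(H-\E H)b$ and $\lambda=s/(4\mu)$. Splitting the rows of $K$ into two blocks gives
\[
\zeta=g'K_1g-\operatorname{Tr}K_1+h'K_2g .
\]
Conditionally on $g$, the expectation of $e^{\lambda h'K_2g}$ is at most $e^{\lambda^2\norm{K_2g}^2/2}$, with equality when $h$ is standard Gaussian. To bound $\E e^{\lambda\zeta}$ from above, we may thus take all of $\xi$ to be standard Gaussian.

Pad $K$ with zero columns to make it square, and let $\kappa_k$ be the eigenvalues of its symmetric part. Then $|\lambda\kappa_k|\le\lambda\norm{K}\le1/4$ and $\sum_k\kappa_k^2\le\Fnorm{K}^2\le\mu^2/s$. By rotation invariance, $\zeta$ has the law of $\sum_k\kappa_k(z_k^2-1)$ with independent standard normal $z_k$. For $|x|\le1/4$,
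\[
\ln\E e^{x(z_k^2-1)}=-x-\tfrac12\ln(1-2x)\le\frac{x^2}{1-2|x|}\le2x^2 .
\]
Summing over $k$ gives $\ln\E e^{\lambda\zeta}\le2\lambda^2\mu^2/s=s/8$. By the comparison above this also holds for the original $h$, so Markov's inequality gives
\[
\Prob[\zeta>25\mu/2]\le e^{s/8-25s/8}=e^{-3s}.
\]

A maximal $1/4$-separated subset of the unit sphere of $\R^d$ is a $1/4$-net. It has at most $9^d$ points, because the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$. Choose such nets in $\R^{d_1}$ and $\R^{d_2}$. For any $d_1\times d_2$ matrix $M$, moving a top singular pair $(a,b)$ to the nearest net points changes $a'Mb$ by at most $\norm{M}/2$. Thus $\norm{M}\le2\max a'Mb$, with the maximum taken over the two nets. Taking $M=H-\E H$ and a union bound,
\[
\Prob\bigl[\norm{H-\E H}>25\mu\bigr]\le9^{d_1+d_2}e^{-3s}=(9/e^3)^{d_1+d_2}\,\delta^3\le\delta/4,
\]
since $9/e^3<1/2$ and $d_1+d_2\ge2$.
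\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Need for a Minimum Sample Size}\label{app:example}
We show that \eqref{eq:RD} alone does not give an error of order $\varepsilon$, whatever the universal constants. Fix any $N$ and $1\le L\le T$. Take the scalar system $A=D=0$, $B=C=1$, with no process noise and with standard normal inputs and measurement noise. Then $\Phi=2$, and $R$ is a standard Gaussian row independent of $U$. If $v,z$ are top left and right singular vectors of $U$, then $UU^\dagger v=v$ and
\[
(\Ghat-G)v=Rz/\norm{U},
\]
where $Rz$ is standard normal given $U$.

For $0<\eta\le1$, all inputs lie in $[-\eta,\eta]$ with probability at least $(\eta/3)^{N(T+1)}$, and in that case $\norm{U}\le\eta\sqrt{S(L+1)}$. Also $|Rz|\ge1$ with conditional probability greater than $1/4$. So with $\delta=\frac14(\eta/3)^{N(T+1)}<1/e$,
\[
\Prob\Bigl[\norm{\Ghat-G}\ge\frac{1}{\eta\sqrt{S(L+1)}}\Bigr]>\delta .
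\]
As $\eta\to0$, this error grows as $1/\eta$, while the $\varepsilon$ that gives equality in \eqref{eq:RD} grows only as $\ln(1/\eta)$.

\end{document}
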